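# RATES OF CONVERGENCE FOR THE BEST LOCAL WINDOW ESTIMATES OF A BROWNIAN OR STABLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the design be uniform on $[0,1]$, the error variance be bounded away from zero and infinity, and the regression function be a path of a symmetric $\alpha$-stable process. Suppose the window width is chosen optimally at each point, using the path but not the sample. For almost every path the integrated risk is then $n^{-(3\alpha+4)/(\alpha+2)^2+o(1)}$, which is $n^{-5/8+o(1)}$ for Brownian motion. No nonnegative weights that decrease with distance have a better exponent. Every other symmetric unimodal kernel that is bounded and compactly supported has a strictly worse one.

## INTRODUCTION

Spiegelman (1977) bounded the risk of a window estimate of constant width by a moment of the increments of the regression function. He argued that such moments, rather than smoothness, govern the rate. His last example is a Brownian path, for which the bound gives $n^{-1/2}$ under a uniform design. This paper determines how far that rate can be improved by fitting the window to each point.

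The design is uniform throughout, and the regression function is a symmetric $\alpha$-stable path, $0<\alpha\le2$. The weights may depend on the point, on $n$ and on the path, but not on the sample. For almost every path we prove the following.

- The best centered windows have rate exponent $(3\alpha+4)/(\alpha+2)^2$, and symmetric unimodal weights of any shape do no better. Without symmetry the exponent is $(4\alpha+4)/(\alpha+2)^2$. For Brownian motion these are $5/8$ and $3/4$ (Theorem 1).
- Among bounded symmetric unimodal kernels of compact support, only the window attains the first exponent. The Epanechnikov kernel, for instance, loses a power of $n$ (Theorem 2).
- For Brownian motion, the points at which no centered average exceeds the path form a set of dimension $3/4$. For uncentered averages the dimension is $1/2$ (Theorem 3).

The upper bounds use the unknown function. They show that the lower bounds have the right exponents, and they are not statistical procedures.

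For smooth curves, the usual theory of variable widths (Müller and Stadtmüller (1987), Fan and Gijbels (1992)) and of kernel choice (Epanechnikov (1969)) concerns constants. Lepski, Mammen and Spokoiny (1997) gain in rate for inhomogeneous curves, but work with upper bounds on the bias and make no use of its sign. The idea of choosing a width at which the bias vanishes appears, for densities, in Hazelton (1998) and Sain and Scott (2002). Devroye and Lugosi (2000) showed that the best variable width cannot in general be imitated from data. We know of no earlier determination of its rate for a nowhere differentiable function.

The probability that an integrated Brownian motion keeps its sign was found by McKean (1963) and Goldman (1971), and the stable case by Profeta and Simon (2015). Sinai (1992) used it to measure an exceptional set, in a problem about Burgers' equation, and we borrow that idea. Aurzada and Dereich (2013) showed that further fractional integration cannot increase the exponent of this probability. Theorem 2 requires a strict inequality of that kind.

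## GENERAL FRAMEWORK

Let $(\Theta_i,X_i)$, $i\le n$, be independent copies of $(\Theta,X)$. Here $X$ is uniform on $[0,1]$, $f(x)=E[\Theta\mid X=x]$, and $\operatorname{Var}(\Theta\mid X)$ lies between two positive constants. For a weight function $w\ge0$ and a class $\mathcal F$ of such functions put

$$\delta_n(x;w)=\frac{\sum\Theta_i\,w(X_i-x)}{\sum w(X_i-x)},\qquad R_n(\mathcal F)=\inf\int_0^1E\big(\delta_n(x;w_x)-f(x)\big)^2dx,$$

with $0/0=0$. The infimum is over measurable choices $w_x\in\mathcal F$. The following classes are considered.

- $\mathcal W_1$ consists of the centered windows $1_{[-b,b]}$, $b>0$.
- $\mathcal W_2$ consists of all windows $1_{[-a,b]}$ with $a,b\ge0$ and $a+b>0$.
- $\mathcal M_j$ consists of the mixtures of members of $\mathcal W_j$ by finite positive measures. On $[-1,1]$, up to null sets, these are all the bounded weights that are unimodal about $0$, and symmetric if $j=1$.
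- $\mathcal K$ consists of the functions $K(|\cdot|/b)$, $b>0$, for one nonzero, bounded, nonincreasing $K\ge0$ of compact support. After normalization, $K(u)=\nu([u,1])$ almost everywhere for a probability measure $\nu$ on $(0,1]$. The kernel is a window exactly when $\nu$ is a point mass.

The *size* of a window or kernel is $\ell=\min(1,b)$, or $\ell=\min(1,\max(a,b))$ in $\mathcal W_2$.

Let $L$ be a right continuous symmetric $\alpha$-stable Lévy process with $L(0)=0$. The symbols $\mathbf P,\mathbf E$ refer to the path, and $P,E$ to the sample. Positive constants $c,C$ may change from line to line. Put

$$H=\frac1\alpha,\qquad\theta=\frac1{\alpha+2},\qquad\varepsilon_n=n^{-\alpha/(\alpha+2)},\qquad\gamma_j=\frac{(2+j)\alpha+4}{(\alpha+2)^2}.$$

Then $\varepsilon_n^{2H}=1/(n\varepsilon_n)$ and $\varepsilon_n^{2H+j\theta}=n^{-\gamma_j}$.

Four known facts will be used. In them $Y$ is a positive multiple of $L$, $I(t)=\int_0^tY$, and $M(t)=\sup_{[0,t]}|Y|$.

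**(A)** For fixed $a>0$ and real $a'$, the probability that $I(u)<a+a'u$ for all $u\le t$ lies between two positive multiples of $t^{-\theta}$ for $t\ge1$ (Profeta and Simon (2015), Theorem A). By scaling,

$$\mathbf P\big(I(u)\le m^{1+H}+m^Hu\text{ for all }u\le t\big)\le C(m/t)^\theta\qquad(m,t>0).\tag{1}$$

**(B)** By Lévy's inequality, $\mathbf P(M(t)>y)\le Cty^{-\alpha}$. By Bingham (1973), $\mathbf P(\sup_{[0,t]}Y\le y)\le C(1+y)^{\alpha/2}(1+t)^{-1/2}$ for $t,y\ge0$.

**(C)** The variables $Y(t)$, $I(t)$, $\sup_{[0,t]}I$, $\sup_{[0,t]}Y$ and $Y(t)-\sup_{[0,t]}Y$ are associated: bounded nondecreasing functions of them are nonnegatively correlated. This holds because they are limits of nondecreasing functions of independent increments (Esary, Proschan and Walkup (1967)).

**(D)** On a bounded interval, $Y$ stays within any given distance of any continuous function vanishing at $0$ with positive probability (see Profeta and Simon (2015), proof of Lemma 10). By a finite covering, this probability is bounded below over a compact set of functions.

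## STATEMENT AND PROOFS OF THE LEMMAS AND THEOREMS

Let $\mathcal V$ be $\mathcal W_1$, $\mathcal W_2$ or $\mathcal K$. Call $x$ an *$(A,\varepsilon)$-peak* of $f$ if

$$f(x)\ge1/A,\qquad|f(y)-f(x)|\le A\max(|y-x|,\varepsilon)^H\quad(0\le y\le1),\tag{2}$$

and every $v\in\mathcal V$ of size $\ell\ge\varepsilon$ satisfies

$$\int_0^1v(y-x)\,(f(y)-f(x))\,dy\le-\ell^{1+H}/A.\tag{3}$$

For $0<s<1$, say that $f$ has *property $(\mathcal V,s)$* if there is an $A$ such that, for every $\varepsilon\in(0,1)$, the $(A,\varepsilon)$-peaks carry a probability measure $\mu$ with $\iint|x-y|^{-s}d\mu\,d\mu\le A$.

**Lemma 1.** *Suppose $f$ has property $(\mathcal V,s)$, and let $\mathcal F$ consist of mixtures of members of $\mathcal V$. Then $R_n(\mathcal F)\ge c\,\varepsilon_n^{2H+1-s}$ for all large $n$.*

Amplification: At a peak, narrow weights have a large variance, and all wide weights have a bias of the same sign. Mixing them therefore produces no cancellation. The number $s$ measures how many peaks there are.

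Proof: First we show that an $(A,\varepsilon_n)$-peak $x$ has risk at least $c\varepsilon_n^{2H}$ for every $w=\int v\,\pi(dv)$. Write $w=w'+w''$, where $w'$ collects the $v$ of size less than $\varepsilon_n$. Let $N$ count the $X_i$ within $\varepsilon_n$ of $x$, and put

$$\Sigma'=\sum w'(X_i-x),\qquad\Sigma''=\sum w''(X_i-x),\qquad S=\sum w''(X_i-x)(f(x)-f(X_i)).$$

Condition on the $X_i$. If $\Sigma'+\Sigma''>0$, let $\omega=\Sigma'/(\Sigma'+\Sigma'')$. By the Cauchy–Schwarz inequality the conditional variance is at least $c\omega^2/(1\vee N)$.

If $w''=0$, then either $\omega=1$ or the estimate is $0$. By (2) the conditional risk is at least $c/(1\vee N)$ in both cases. Jensen's inequality gives a risk of at least $c/(n\varepsilon_n)=c\varepsilon_n^{2H}$.

Otherwise put $\Lambda=n\int_{\ell\ge\varepsilon_n}\ell^{1+H}d\pi$. For $\ell\ge\varepsilon_n$, the number of $X_i$ within $\ell$ of $x$ has $L^2$ norm at most $3n\ell$. Hence (2), (3) and Minkowski's inequality give

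$$ES\ge\Lambda/A,\qquad(ES^2)^{1/2}\le3A\Lambda,\qquad E\Sigma''\le2\Lambda\varepsilon_n^{-H}.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $S/\Sigma''\ge c\varepsilon_n^H$ and $N\le Cn\varepsilon_n$. On that event the conditional bias is at most $\big(A\omega-c(1-\omega)\big)\varepsilon_n^H$. If $\omega$ is below a small constant, the squared bias is at least $c\varepsilon_n^{2H}$. If it is not, the variance is at least $c\varepsilon_n^{2H}$.

It remains to measure the set of peaks. Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal cells. If $m$ of them have positive $\mu$-measure, then

$$1\le m\sum\mu(\text{cell})^2\le mA\varepsilon^s.$$

So the points $y$ within $\varepsilon$ of some $(A,\varepsilon)$-peak $x$ fill a set of length at least $\varepsilon^{1-s}/(2A)$.

Each $v\in\mathcal V$ has total variation at most $2$. Replacing $x$ by such a $y$ therefore changes the integral in (3) by at most $2\varepsilon A(2\ell)^H+2\ell A\varepsilon^H$. This is less than $\ell^{1+H}/(2A)$ when $\ell/\varepsilon$ is large. For small $\varepsilon$, it follows that $y$ is an $(A',A'\varepsilon)$-peak, where $A'$ depends only on $A$ and $\alpha$. Take $\varepsilon=\varepsilon_n/A'$. Q.E.D.

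Peaks will be built from independent blocks of scales. To describe a block, let $Y$ start from $0$ at time $1$, and put $I(u)=\int_1^uY$. Let $G(T)$ be the event that $I\le1$ on $[1,T]$ and

$$I(T)\le-2T^{1+H},\qquad Y(T)\le0.\tag{4}$$

Appendix 1 shows that, for a suitable $C_0$,

$$\mathbf P\Big(G(T),\ \sup_{[1,T]}|Y|\le C_0T^H\Big)\ge cT^{-\theta}\qquad(T\ge2).\tag{5}$$

A kernel other than the window averages $I$ over several widths, so a brief positive excursion of $I$ does not change the sign of its bias. Indeed, if $\nu$ has two points of support in $(0,1]$, there are $\rho,\kappa\in(0,1)$ and $\lambda>1$ with

$$\nu\big([\rho,1]\setminus[u,\lambda u]\big)\ge\kappa\qquad\text{for all }u>0.\tag{6}$$

Put $B=1+2\lambda/\rho$. For $1\le t\le T/(2B)$ let $\tau=2t/\rho$, and call $[\tau,\lambda\tau]\subset(t,Bt)$ the *bump*. Let $G(t,T)$ be the event that (4) holds and

$$\begin{gathered}I\le1\text{ on }[1,t],\qquad I\le-t^{1+H}\text{ on }[t,T]\setminus[\tau,\lambda\tau],\\ \tfrac14\kappa t^{1+H}\le\max_{[\tau,\lambda\tau]}I\le\tfrac12\kappa t^{1+H}.\end{gathered}\tag{7}$$

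Let $G^*(T)$ be the union of these events over the powers $t=B^i$ with $\kappa t^{1+H}>4$ and $t\le T/(2B)$.

**Lemma 2.** *For large $T$, $\mathbf P(G^*(T))\ge c\,T^{-\theta}\log T$.*

Proof: On $G(t,T)$, the process $I$ first exceeds $1$ in $(t,Bt)$. The events in the union are therefore disjoint, and there are at least $c\log T$ of them. It suffices to show that each has probability at least $cT^{-\theta}$.

On $[1,t]$ impose the event in (5), with $t$ in place of $T$. Then

$$z=(z_1,z_2)=\big(t^{-1-H}I(t),\,t^{-H}Y(t)\big)\in[-C_0,-2]\times[-C_0,0].$$

Fix a smooth $\phi$ on $[1,B]$ that equals $-2$ on $[1,2]$, is at most $-2$ outside $[2/\rho,2\lambda/\rho]$, and satisfies

$$\max\phi=3\kappa/8,\qquad\phi(B)\le-3B^{1+H},\qquad\phi'(B)\le-1.$$

Fix also a smooth $\chi\ge0$ that equals $1$ near $1$ and vanishes on $[2,B]$. The function

$$\phi_z(u)=\phi(u)+\chi(u)\big(z_1+2+z_2(u-1)\big)$$

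is at most $\phi$, and has value $z_1$ and slope $z_2$ at $u=1$.

By (D), with conditional probability at least $c$, the process $t^{-H}Y(tu)$ stays within $\kappa/(8B)$ of $\phi_z'(u)$ on $[1,B]$. Then $t^{-1-H}I(tu)$ stays within $\kappa/8$ of $\phi_z(u)$. This gives (7) up to time $Bt$, together with $I(Bt)\le-2(Bt)^{1+H}$ and $Y(Bt)\le0$.

Finally impose $G(T/(Bt))$ on the rescaled increments after time $Bt$. Then $I\le-(Bt)^{1+H}$ on $[Bt,T]$, and (4) holds. The three requirements have joint probability at least $ct^{-\theta}(T/(Bt))^{-\theta}\ge cT^{-\theta}$. Q.E.D.

**Lemma 3.** *(a) If $0<s<1-j\theta$, then almost surely $L$ has property $(\mathcal W_j,s)$.*

*(b) If $K$ is not a window, there is a nonrandom $s>1-\theta$ such that almost surely $L$ has property $(\mathcal K,s)$.*

Proof: *The block event.* Let $U,V$ be independent copies of $L$ started at time $1$. Define an event $\Gamma$ as follows.

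- For $\mathcal W_1$, the process $U+V$ satisfies $G(T)$.
- For $\mathcal W_2$, both $U$ and $V$ satisfy $G(T)$.
- For $\mathcal K$, the process $U+V$ satisfies $G^*(T)$.

In case (a), fix $\vartheta\in(j\theta,1-s)$. By (5), $\mathbf P(\Gamma)>T^{-\vartheta}$ for some $T\ge3$. In case (b), Lemma 2 gives $T\ge3$ and $\vartheta<\theta$ with the same inequality, and we fix $s\in(1-\theta,1-\vartheta)$.

From now on $T$ is fixed. Add to $\Gamma$ the condition $|U|,|V|\le C_1$ on $[1,T]$, with $C_1\ge10$ so large that the resulting probability $p$ still exceeds $T^{-\vartheta}$.

*Many candidates, with positive probability.* This step is the usual second moment method; see Mörters and Peres (2010). Let $g$ be a copy of $L$ on $[0,1]$, and let $r_i=T^{-i}/8$. For $x\in[3/8,5/8]$ put

$$U_x(u)=g(x+u)-g(x),\qquad V_x(u)=g(x-u)-g(x).$$

Apart from the convention at jumps, these are independent copies of $L$. Let $E_k(x)$ be the intersection of the following independent events.

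1. Each of $U_x,V_x$ is bounded in absolute value by $C_1r_k^H$ on $[0,r_k]$, has integral at most $-2r_k^{1+H}$ there, and is nonpositive at $r_k$.
2. For $i=1,\dots,k$, the increments of $(U_x,V_x)$ on the $i$th block $[r_i,r_{i-1}]$, rescaled to $[1,T]$, satisfy $\Gamma$.
3. The increments of $U_x$ and $V_x$ from time $r_0$ are at most $r_0^H/2$ up to time $2r_0=1/4$. From then on they are at most $-C_2-D-1$.

Here $D$ is a positive integer. The constant $C_2$ comes from summing the bounds in 1 and 2, which gives

$$|U_x(u)|,\ |V_x(u)|\le C_2\max(u,r_k)^H\qquad(u\le r_0).\tag{8}$$

By (D), $\mathbf P(E_k(x))\ge cp^k$, with $c$ depending on $D$.

Suppose $2r_{i+1}<|x-y|\le2r_i$. The blocks numbered $i+2,\dots,k$ at $x$, the same blocks at $y$, and the blocks numbered $1,\dots,i-1$ at $x$ involve nonoverlapping intervals. Thus

$$\mathbf P(E_k(x)\cap E_k(y))\le p^{2k-i-3}\le p^{2k-3}|x-y|^{-\vartheta}.$$

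For $i\ge k$ this follows instead from $\mathbf P(E_k(x))\le p^k$.

The measure $\mu_k(dx)=p^{-k}1_{E_k(x)}dx$ therefore has expected mass at least $c$. Since $s+\vartheta<1$, it also satisfies $\mathbf E\iint|x-y|^{-s}d\mu_kd\mu_k\le C$, which bounds the second moment of its mass. By the Paley–Zygmund and Markov inequalities, there are $c',C'$ for which the event

$$\mu_k([0,1])\ge c',\qquad\iint|x-y|^{-s}d\mu_kd\mu_k\le C'\tag{9}$$

has probability bounded below in $k$. So the set $\Pi_D$ of paths satisfying (9) for infinitely many $k$ has positive probability. By condition 3, these paths have $\sup g\ge\max(g(0),g(1))+D+1$.

*Probability one.* By Appendix 2, almost surely there are $D$ and $[x_0,x_0+h]\subset[0,1]$ with the following property. The function

$$g(u)=h^{-H}\big(L(x_0+hu)-L(x_0)\big),\qquad 0\le x_0+hu\le1,$$

has restriction to $[0,1]$ in $\Pi_D$, and is at most $\max(g(0),g(1))+D$ elsewhere. Define $U_x,V_x$ from this $g$, setting them to zero beyond its domain.

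We show that on $E_k(x)$ the point $x_0+hx$ is an $(A,Ar_k)$-peak of $L$, with $A$ independent of $k$ and $x$. In view of (9), this proves the lemma.

At distance $1/4$ or more from $x$ we have $g\le g(x)-1$. In particular $L(x_0+hx)\ge L(0)+h^H=h^H$. Together with (8) and the boundedness of $L$, this gives (2).

For (3), let $Y=U_x+V_x$, or let $Y$ be either of $U_x,V_x$ in the case of $\mathcal W_2$. Put $I(b)=\int_0^bY$. Induction outward from $r_k$, using (4), gives $I(r_i)\le-2r_i^{1+H}$ and $Y(r_i)\le0$. Hence on the $i$th block

$$I(b)\le r_i^{1+H}\big(-2+\tilde I(b/r_i)\big),$$

where $\tilde I$ is the integral belonging to the rescaled block. Outside bumps this is at most $-r_i^{1+H}$. On $[r_0,2r_0]$ condition 3 gives $I\le-r_0^{1+H}$, and afterwards $I$ does not increase. Thus

$$I(b)\le-c\min(b,1)^{1+H}\qquad\text{for all }b\ge r_k\text{ outside bumps}.\tag{10}$$

Also $|I|\le Cr_k^{1+H}$ on $[0,r_k]$.

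For $\mathcal W_1$ there are no bumps, and (10) is (3) after rescaling. For $\mathcal W_2$, apply (10) to the longer side of the window. The shorter side contributes at most $Cr_k^{1+H}$.

For $\mathcal K$, the integral to be bounded is $\int I(bu)\,\nu(du)$. Let $b\ge r_k/\rho$. We claim that

$$\int I(bu)\,\nu(du)\le Cr_k^{1+H}-c\min(b,1)^{1+H}.\tag{11}$$

If no bump starts at or before $b$, this follows from (10) and $\nu([\rho,1])\ge\kappa$. Otherwise let $[\tau,\lambda\tau]$ be the last such bump, now in the units of $g$, and let $t=\rho\tau/2$. By (7), all bumps together contribute at most $\kappa t^{1+H}/2$.

By (6), the $u\in[\rho,1]$ with $bu\notin[\tau,\lambda\tau]$ have $\nu$-measure at least $\kappa$. For these $u$ we have $2t\le bu\le b$, so $bu$ lies in no bump. If $bu$ is in the same block as $t$, then $I(bu)\le-t^{1+H}$ by (7). If it is further out, the bounds preceding (10) give the same inequality. Averaging this inequality with (10) yields

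$$I(bu)\le-\tfrac12t^{1+H}-c\min(b,1)^{1+H}.$$

The first term cancels the contribution of the bumps. The remaining $u$ contribute at most $Cr_k^{1+H}$. This proves (11), which gives (3) when $b/r_k$ is large. Q.E.D.

**Theorem 1.** *Let $f=L$ and $j\in\{1,2\}$. For almost every path,*

$$R_n(\mathcal W_j)=n^{-\gamma_j+o(1)}\qquad\text{and}\qquad R_n(\mathcal M_j)=n^{-\gamma_j+o(1)}.$$

Proof: Lemmas 1 and 3(a), with $s$ increasing to $1-j\theta$ along a sequence, give $R_n(\mathcal W_j)\ge R_n(\mathcal M_j)\ge n^{-\gamma_j-o(1)}$.

For the upper bound, consider a window at $x$ whose part in $[0,1]$ has length $q$. Let $\beta$ be the average of $f-f(x)$ over that part, and let $N$ count the observations in it. The binomial inequality $E(1+N)^{-1}\le1/(nq)$ bounds both the variance term and the probability of an empty window. The risk of every window is also at most $C(1+\sup f^2)$. Therefore

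$$R_n(\mathcal W_j)\le C(1+\sup f^2)\int_0^1e_n(x)\,dx,\qquad e_n(x)=1\wedge\inf_{\mathcal W_j}\Big(\beta^2+\frac1{nq}\Big).$$

Rational widths suffice in the infimum, so nearly optimal widths can be chosen measurably.

Fix $x$, put $d=\min(x,1-x)$, and let $r\le d$. Form $U_x,V_x$ from $L$. For $j=1$ consider $Y=U_x+V_x$. For $j=2$ consider the two independent processes $Y=U_x$ and $Y=V_x$. If $e_n(x)>2/(nr)$, then each process considered satisfies

$$I\text{ has no zero in }[r,d],\qquad M(r)>(nr)^{-1/2}.$$

Condition at time $r$, and apply (1) to the later increments or their negatives, with $m=r+M(r)^\alpha$. The displayed event has probability at most

$$Cd^{-\theta}\,\mathbf E\big[(r+M(r)^\alpha)^\theta;\ M(r)^\alpha>(nr)^{-\alpha/2}\big].$$

When $d<2r$ this bound is immediate, without (1).

Since $\theta<1$, fact (B) bounds the expectation by $Cr^\theta$. If $r<\varepsilon_n$, the threshold $y=(nr)^{-\alpha/2}=\varepsilon_n(\varepsilon_n/r)^{\alpha/2}$ exceeds $r$, and (B) gives the better bound $Cry^{\theta-1}$. Hence

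$$\mathbf P\Big(e_n(x)>\frac2{nr}\Big)\le C\Big(\frac{\varepsilon_n}d\Big)^{j\theta}\psi\Big(\frac r{\varepsilon_n}\Big)^j,\qquad\psi(z)=\begin{cases}z^{1+\alpha(1-\theta)/2},&z<1,\\z^\theta,&z\ge1.\end{cases}$$

Because $j\theta<1$, the integral $\int_0^\infty\psi(z)^jz^{-2}dz$ is finite. Integrating the tail gives

$$\mathbf Ee_n(x)\le\Big(1\wedge\frac2{nd}\Big)+Cd^{-j\theta}\varepsilon_n^{2H+j\theta},$$

and so $\mathbf E\int e_n\le Cn^{-\gamma_j}$. Apply the Borel–Cantelli lemma along powers of $2$. Since $e_n$ does not increase with $n$, almost surely $\int e_n=O(n^{-\gamma_j}\log^2n)$. Q.E.D.

**Theorem 2.** *Let $f=L$. Let $K\ge0$ be bounded, nonincreasing and compactly supported, and not almost everywhere a multiple of an indicator. There is a nonrandom $\Delta>0$ such that, for almost every path and all large $n$,*

$$R_n(\mathcal K)\ge n^{\Delta}R_n(\mathcal W_1).$$

Proof: Lemmas 1 and 3(b) give $R_n(\mathcal K)\ge c\,n^{-\gamma_1}\varepsilon_n^{1-s-\theta}$ with $1-s-\theta<0$. Compare this with Theorem 1. Q.E.D.

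**Theorem 3.** *Let $L$ be Brownian motion. Let $Z_j$ be the set of $x\in[0,1]$ such that $\int_0^1v(y-x)(L(y)-L(x))\,dy\le0$ for all $v\in\mathcal W_j$. Almost surely $Z_1$ has Hausdorff dimension $3/4$ and $Z_2$ has Hausdorff dimension $1/2$.*

Proof: By continuity, the sets of $(A,\varepsilon)$-peaks are closed. As $\varepsilon\downarrow0$ they decrease to a subset of $Z_j$. A weak limit of the measures in Lemma 3(a) is therefore carried by $Z_j$, and it has finite $s$-energy. Frostman's criterion gives $\dim Z_j\ge1-j/4$.

For the reverse inequality, fix small $d,\eta>0$ and take a grid of mesh $\varepsilon$ in $[2d,1-2d]$. Almost surely, for small $\varepsilon$, the path varies by at most $\varepsilon^{1/2-\eta}$ over distances at most $\varepsilon$. At a grid point within $\varepsilon$ of $Z_j$, each of the $j$ independent integrals in the proof of Theorem 1 then satisfies $I(b)\le4\varepsilon^{1/2-\eta}b$ for all $b\le d$.

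By (1), the expected number of grid points satisfying these inequalities is at most $C\varepsilon^{-1+j(1-2\eta)/4}$. Fatou's lemma along $\varepsilon=2^{-k}$ gives

$$\dim\big(Z_j\cap[2d,1-2d]\big)\le1-j(1-2\eta)/4.$$

Let $\eta$ and $d$ tend to $0$. Q.E.D.

**Examples:**

**Example 1.** Let $\alpha<2$, and consider Spiegelman's moment

$$m(b)=E\big[(f(X_1)-f(X))^2\ \big|\ |X_1-X|<b\big].$$

By (B), $\mathbf E(1\wedge L(u)^2)\le Cu$. Since paths are bounded, the Borel–Cantelli lemma gives $m(b)\le b^{1-o(1)}$ almost surely. A single jump gives $m(b)\ge cb$.

A constant width $b\le1$ has risk at most $C(m(b)+1/(nb))$. Its window average is Lipschitz in $x$ with constant $C/b$, so one jump forces an integrated squared bias of at least $cb$. Its risk is also at least $c/(1+nb)$. The best constant width therefore has risk $n^{-1/2+o(1)}$ for every $\alpha<2$.

Thus all these paths have the same moment exponent and the same rate at constant width. Their exponents $\gamma_1$ fill the interval $(5/8,1)$. A Cauchy path has $\gamma_1=7/9$.

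**Example 2.** Let $f(x)=2-(x-\frac12)^2$. For $|x-\frac12|\le0.1$, the bias of a centered window is $-b^2/3$ when $b\le0.4$, and is below $-0.04$ for larger $b$. Hence $R_n(\mathcal W_1)\ge cn^{-4/5}$. On the other hand, $\gamma_1>4/5$ when $\alpha<(\sqrt{65}-1)/8\approx0.88$. For these $\alpha$, the best windows estimate a path with dense jumps faster than they estimate this parabola.

## COMMENT

The best widths cannot in general be learned from the sample, as a standard Bayes calculation shows. Take $L$ Brownian and the errors normal with variance $\sigma^2$. The coefficients of $L$ in the basis $\sqrt2\sin((k-\frac12)\pi x)$ are independent normal variables with variances of order $k^{-2}$. Given the sample and all the other coefficients, the $k$th still has variance at least $(Ck^2+2n/\sigma^2)^{-1}$. Summing on $k$, every estimate computed from the sample alone has risk at least $cn^{-1/2}$ on average over paths.

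## CONCLUSIONS

For symmetric stable paths under a uniform design, the best local window rate is not determined by the order of the second moment of the increments. It depends on the size of the set where the bias keeps one sign at all widths. Replacing the window by any other kernel of Theorem 2 enlarges that set enough to change the exponent. The exact exponents of those kernels, and the case of other designs, are not settled here.

## Appendix 1. Proof of (5)

By scaling and (D), the probability of (4) is bounded below for $T\ge2$. Facts (A) and (C) then give $\mathbf P(G(T))\ge cT^{-\theta}$.

Cover $[1,T]$ by the intervals $[1\vee(u/2),u]$ with $u=T2^{-i}>1$. Suppose $\sup_{[1,T]}|Y|>C_0T^H$. Then on one of these intervals $Y$ moves from its initial value by more than

$$(1-2^{-H/4})\,C_0T^H(u/T)^{H/4}.$$

Such a move is independent of the event that $I\le1$ up to the start of that interval. By (A) and (B),

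$$\mathbf P\Big(G(T),\ \sup_{[1,T]}|Y|>C_0T^H\Big)\le C\sum_uu^{-\theta}C_0^{-\alpha}(u/T)^{3/4}\le CC_0^{-\alpha}T^{-\theta},$$

because $\theta<1/2$. Take $C_0$ large. Q.E.D.

## Appendix 2. A zero-one law at the maximum

*For each positive integer $D$, let $\Pi_D$ be a measurable set of paths on $[0,1]$ of positive probability, all satisfying $\sup g>\max(g(0),g(1))+D$. Almost surely there are $D$ and $[x_0,x_0+h]\subset[0,1]$ such that $h^{-H}(L(x_0+h\,\cdot)-L(x_0))\in\Pi_D$, and $L\le\max(L(x_0),L(x_0+h))+Dh^H$ on the rest of $[0,1]$.*

Proof: By shrinking $\Pi_D$ we may assume that its members are uniformly bounded. Call its probability $p_D>0$.

Let $h=1/N$ and $J_i=[ih,(i+1)h]$ for $0\le i<N$. Let $g_i$ be the rescaled increments of $L$ on $J_i$, and let $P_i=\{g_i\in\Pi_D\}$. Let $O_i$ be the event that

$$L\le L(ih)+Dh^H\text{ on }[0,ih],\qquad L\le L((i+1)h)+Dh^H\text{ on }[(i+1)h,1].$$

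It depends only on increments outside $J_i$. On $O_i\cap P_i$ the supremum over $J_i$ exceeds that over every other cell, so for fixed $D$ and $N$ these events are disjoint. We must show that their union $\Omega$ over all $D,N,i$ has probability one.

Let $\iota$ be the first index with $\sup_{J_\iota}L=\sup_{[0,1]}L$. The events $Q_i=\{\iota=i,\ \operatorname{osc}g_i\le D\}$ are disjoint, and $Q_i\subset O_i$. Put $\xi=\sup g_0$ and $\zeta=\sup g_0-g_0(1)$. Conditioning on $g_i$ and applying (B) on both sides of $J_i$ gives

$$1-\sum_i\mathbf P(Q_i)\le C\sum_i\frac{\mathbf E\big[(1+\xi)^{\alpha/2}(1+\zeta)^{\alpha/2};\ \operatorname{osc}g_0>D\big]}{\sqrt{(i+1)(N-i)}}.$$

By (C), the mean of the product is at most the product of the means, which is finite by (B). The sum of the reciprocal square roots is bounded in $N$. Hence the right side is at most some $\eta_D$ that does not depend on $N$ and tends to $0$ as $D\to\infty$.

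Given $\eta>0$, choose a Lipschitz function $\varphi$ of finitely many values of $L$, with $0\le\varphi\le1$ and $\mathbf E|\varphi-1_{\Omega^c}|<\eta$. Let $\varphi_i$ be its value when the increments inside $J_i$ are set to zero. The pair $(\varphi_i,O_i)$ is independent of $P_i$. On $P_i\cup Q_i$ we have $|\varphi-\varphi_i|=O(h^H)$, uniformly in $i$. Therefore, as $N\to\infty$,

$$\begin{aligned}\eta\ge\mathbf E[\varphi;\Omega]&\ge\sum_i\mathbf E[\varphi_i;O_i\cap P_i]-o(1)=p_D\sum_i\mathbf E[\varphi_i;O_i]-o(1)\\&\ge p_D\sum_i\mathbf E[\varphi;Q_i]-o(1)\ge p_D\big(\mathbf P(\Omega^c)-\eta-\eta_D\big)-o(1).\end{aligned}$$

Letting $\eta\to0$ gives $\mathbf P(\Omega^c)\le\eta_D$. Now let $D\to\infty$. Q.E.D.
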